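# Dynamic and Static Wasserstein–Fisher–Rao Transport in Arbitrary Moving Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

Tissue sections are recorded in unrelated coordinates, so a transport model of their evolution should not charge for motion of the frame. Wang et al. (2026) showed that, for finitely many cells and rigid frames with integrable velocity, the resulting Wasserstein–Fisher–Rao (WFR) action equals the cost of one optimal alignment. We remove the restrictions on the measures and on the frames. For all finite measures, the identity persists when the rigid motion is chosen separately at each instant, with no integrability in time, and it holds in differential form along every path. This also proves an equality for balanced transport that Toukam et al. (2026) obtained only conditionally. For an arbitrary linear space of free $C^1$ Lipschitz vector fields, we express the action through chains of alignments and find the sharp constant comparing it with a single alignment. The two agree exactly when all fields are rigid. For a large class of spaces, including all affine ones, the problem reduces exactly to marginals on an explicit subspace. In particular, adding any one nonrigid spatial field to the rigid motions removes all spatial information from the action.

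## 1 Introduction

A spatial transcriptomics time course consists of sections from different specimens, each placed on its slide in an arbitrary position. Wang et al. (2026) model the change between two sections by WFR dynamics in which a shared rigid motion is free. Their Theorem 1 concerns nonzero measures with finitely many atoms. It states that a best relative pose exists, that the aligned distance is a metric on orbits, and that its square is the least dynamic action.

Three restrictions limit this result. First, it does not apply to the continuous populations from which cells are sampled. Second, the frame velocity must be integrable in time, because the proof follows its flow. Horizontal projection instead subtracts the best rigid field at each instant, and that field can fail to be integrable even for two cells. The same obstacle appears in balanced transport, where Toukam et al. (2026) identify the instantaneous and moving-frame formulations only under an additional hypothesis. Third, the frame must be rigid, although sections are also registered by affine and nonlinear maps (Clifton et al., 2023).

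We address all three restrictions. Our contributions are as follows.

- For rigid frames, we prove the dynamic–static identity for all finite measures, without moment conditions or integrability of the frame (Theorem 1). The balanced equality of Toukam et al. becomes unconditional (Corollary 3).
- We strengthen the identity between infima to an identity along each path, and we lift every finite-energy curve of shapes horizontally (Theorem 2).
- We treat arbitrary classes of frames, including nonlinear and infinite-dimensional ones. We determine when one alignment suffices (Theorem 4) and, for homogeneous classes, what the action still measures (Theorem 5). The rigid motions turn out to be maximal (Corollary 6).

## 2 Related work

**Unbalanced transport.** The WFR, or Hellinger–Kantorovich, distance extends the action of Benamou and Brenier (2000) to changing mass (Kondratyev et al., 2016; Chizat et al., 2018; Liero et al., 2018). We use the static, dual and dynamic descriptions of Liero et al., stated in Appendix A.1. Theorem 2 is a quotient version of their description of absolutely continuous curves, which follows Ambrosio et al. (2008).

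**Transport up to rigid motion.** The closest results are Theorem 1 of Wang et al. (2026) and Theorem 1 of Toukam et al. (2026). The latter treats probability measures with finite second moments and square-integrable frames. Both proofs pull a path back along the flow of its frame, and we reuse this argument in Lemma A.2. Our proof that a best pose exists adds a tightness step to that of Wang et al. The new arguments are a cutoff that moves with the measure, a truncation of the frame in the dual problem, and a differentiation argument for nonrigid frames.

**Quotient geometry.** Quotients of Wasserstein spaces by isometric actions were studied by Lott and Villani (2009) and Lessel (2018). Chains give the standard quotient pseudometric (Burago et al., 2001). We adapt the lifting of curves through submetries (Berestovskii and Guijarro, 2000) and the splitting of a group near a stabilizer, familiar from slice theorems (Palais, 1961).

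## 3 Tissue dynamics in a rigid frame

### 3.1 Paths of measures

A state $z=(x,q)\in\mathcal Z=\mathbb R^{d_x}\times\mathbb R^{d_q}=\mathbb R^n$ consists of a position and a molecular profile. Let $\mathcal M$ be the set of all finite nonnegative Borel measures on $\mathcal Z$, including zero, and write $|\mu|=\mu(\mathcal Z)$. Narrow convergence means convergence against bounded continuous functions. Put
$$\|(u,g)\|_\rho^2=\int\big(|u|^2+\tfrac14g^2\big)\,d\rho .$$
The weights $\lambda_x,\lambda_q,\delta$ of Wang et al. are absorbed by rescaling $x$ and $q$ and dividing the action by $2\delta^2$.

A *path* is a narrowly continuous curve $\rho:[0,1]\to\mathcal M$ that solves
$$\partial_t\rho+\nabla\cdot(\rho v)=g\rho\tag{1}$$
in distributions, for some Borel fields with $\int_0^1\!\int_B(|v|+|g|)\,d\rho_t\,dt<\infty$ on every ball $B$. Its derivative is the functional
$$\dot\rho_t(f)=\int(\nabla f\cdot v+fg)\,d\rho_t,\qquad f\in C_c^1(\mathcal Z),\tag{2}$$
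which the curve determines for almost every $t$. Any locally $\rho_t$-integrable pair satisfying (2) at a given time is said to *represent* $\dot\rho_t$. The squared distance $\mathrm{WFR}^2(\mu_0,\mu_1)$ is the least value of $\int_0^1\|(v_t,g_t)\|_{\rho_t}^2dt$ over solutions of (1) joining $\mu_0$ to $\mu_1$.

### 3.2 Two ways to discard frame motion

A *frame class* $\mathfrak F$ is a linear space of $C^1$ vector fields on $\mathcal Z$, each with bounded derivative. A *frame* is a finite sum $\xi_t=\sum_j\alpha_j(t)X_j$ with $X_j\in\mathfrak F$ and $\alpha_j\in L^1(0,1)$. The *moving-frame action* is
$$\overline{\mathcal A}_{\mathfrak F}(\mu_0,\mu_1)=\inf\Big\{\int_0^1\|(u_t,g_t)\|^2_{\rho_t}dt:\ \partial_t\rho+\nabla\cdot(\rho(u+\xi))=g\rho\Big\},\tag{3}$$
where $\rho$ is a path from $\mu_0$ to $\mu_1$ and $\xi$ is a frame.

In this section, $G$ is a closed connected subgroup of the group $\mathrm{SE}(n)$ of proper rigid motions. Its Lie algebra $\mathfrak g$ consists of *rigid fields* $a+\Omega z$ with $\Omega^\top=-\Omega$. The action of Wang et al. is $\overline{\mathcal A}_{\mathfrak g}$ for $G=\mathrm{SE}(d_x)$ acting on positions.

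Rigid motion can also be discarded one instant at a time. Define the *intrinsic speed* and *intrinsic action* by
$$e_\rho(t)=\inf\big\{\|(u,g)\|_{\rho_t}:\ \xi\in\mathfrak g,\ (u+\xi,g)\text{ represents }\dot\rho_t\big\},\qquad
\mathcal I_G(\mu_0,\mu_1)=\inf_\rho\int_0^1e_\rho(t)^2dt,\tag{4}$$
where $\rho$ ranges over paths from $\mu_0$ to $\mu_1$. Clearly $\mathcal I_G\le\overline{\mathcal A}_{\mathfrak g}$, and the action built from the horizontal projector lies between the two.

On a given path the two costs can differ by an infinite amount. Place unit masses at $\pm te^{i\vartheta(t)}$ in the plane, with $\dot\vartheta=t^{-3/2}$. This is a path with $e_\rho^2\le2$. A frame with angular rate $\omega$ costs at least $2\int t^2(t^{-3/2}-\omega_t)^2dt$. If this were finite for an integrable $\omega$, Cauchy–Schwarz would give $\int_s^{2s}t^{-3/2}dt=o(s^{-1/2})$ as $s\downarrow0$, which is false.

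### 3.3 The endpoint problem

Write $[\mu]=\{h_\#\mu:h\in G\}$ and $\overline{\mathrm{WFR}}([\mu],[\nu])=\inf_{h\in G}\mathrm{WFR}(\mu,h_\#\nu)$.

**Theorem 1 (Equivalence for all measures and instantaneous frames).** *The infimum defining $\overline{\mathrm{WFR}}$ is attained, and $\overline{\mathrm{WFR}}$ is a complete, separable, geodesic metric on $\mathcal M/G$. For all $\mu_0,\mu_1\in\mathcal M$,*
$$\mathcal I_G(\mu_0,\mu_1)=\overline{\mathcal A}_{\mathfrak g}(\mu_0,\mu_1)=\min_{h\in G}\mathrm{WFR}^2(\mu_0,h_\#\mu_1).$$
*Both dynamic problems have minimizers. Every minimizer has the form $\rho_t=(h_t)_\#\tilde\rho_t$, where $h_t\in G$ and $\tilde\rho$ is a WFR geodesic from $\mu_0$ to an optimally posed copy of $\mu_1$.*

Infinitely fast spinning therefore gives no shortcut between shapes.

Closedness of $G$ is necessary. If $h\in\overline G\setminus G$ and $\nu$ consists of $n+1$ affinely independent atoms of different masses, then $h_\#\nu$ and $\nu$ have different orbits at distance zero.

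### 3.4 Equivalence along a single path

Theorem 1 is the integrated form of a local statement. A curve $\sigma$ in a metric space has *finite energy* if it is absolutely continuous and its metric speed $|\sigma'|$ is square-integrable.

**Theorem 2 (Speed of a shape and horizontal lifts).**

*(a) For every path $\rho$, the curve $\sigma_t=[\rho_t]$ has finite energy if and only if $e_\rho\in L^2(0,1)$. In that case $|\sigma'|=e_\rho$ almost everywhere.*

*(b) Let $\sigma$ be a finite-energy curve in $\mathcal M/G$ and let $\mu\in\sigma_0$. There is a path with $\rho_0=\mu$ and $[\rho_t]=\sigma_t$, driven by fields with $\|(v_t,g_t)\|_{\rho_t}=|\sigma'|(t)$ for almost every $t$. For almost every $t$, the field $v_t$ is orthogonal in $L^2(\rho_t)$ to every field of $\mathfrak g$ that lies in $L^2(\rho_t)$.*

The tissue may collapse to a point, acquire symmetries, or lose all its mass along the way.

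For balanced transport, let $e^0_\rho$ be the speed in (4) with $G=\mathrm{SE}(n)$ and $g=0$ imposed. Toukam et al. (2026, Definitions 4 and 5) define $\bar d^{\,2}_{\rm geom}$ as the infimum of $\int_0^1(e_\rho^0)^2dt$ over continuous curves in $\mathcal P_2(\mathbb R^n)$ with square-integrable velocity. Their Proposition 1 identifies it with the moving-frame value provided near-optimal frames can be chosen measurably with square-integrable coefficients. This hypothesis is unnecessary.

**Corollary 3 (The balanced case).** *For all $\mu_0,\mu_1\in\mathcal P_2(\mathbb R^n)$,*
$$\bar d^{\,2}_{\rm geom}(\mu_0,\mu_1)=\min_{h\in\mathrm{SE}(n)}W_2^2(\mu_0,h_\#\mu_1).$$

## 4 Tissue dynamics in a deformable frame

### 4.1 Chains of alignments

Let $\mathfrak F$ be any frame class. Frames can be concatenated and reversed, so their time-one flow maps form a group $\Gamma$ of bi-Lipschitz $C^1$ diffeomorphisms. For $\mathfrak F=\mathfrak g$ this group is $G$. The cost of one alignment is
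$$\mathcal S_\Gamma(\mu_0,\mu_1)=\inf_{\Phi\in\Gamma}\mathrm{WFR}^2(\mu_0,\Phi_\#\mu_1).$$
The *distortion* $\kappa$ is the least number in $[1,\infty]$ such that every $\Phi\in\Gamma$ is $\kappa$-Lipschitz.

**Theorem 4 (Static form for arbitrary frames).** *Let $\mathfrak F$ be any frame class.*

*(a) For all $\mu_0,\mu_1\in\mathcal M$,*
$$\overline{\mathcal A}_{\mathfrak F}(\mu_0,\mu_1)^{1/2}=\inf\Big\{\sum_{i=1}^N\mathcal S_\Gamma(\nu_{i-1},\nu_i)^{1/2}:\ N\ge1,\ \nu_i\in\mathcal M,\ \nu_0=\mu_0,\ \nu_N=\mu_1\Big\}.$$

*(b) We have $\kappa^{-2}\mathcal S_\Gamma\le\overline{\mathcal A}_{\mathfrak F}\le\mathcal S_\Gamma$. For each $\mathfrak F$, the constant $\kappa^{-2}\in[0,1]$ is the largest possible, already on measures with at most two atoms.*

*(c) The identity $\overline{\mathcal A}_{\mathfrak F}=\mathcal S_\Gamma$ holds if and only if every field in $\mathfrak F$ is rigid.*

A deformable frame can compress the direction in which cells are about to move, so realigning along the way saves action.

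### 4.2 The visible subspace

When $\kappa=\infty$, the lower bound in (b) is empty. We now identify what the action still measures.

Call $\mathfrak F$ *homogeneous* if the set of Jacobians $\mathcal J=\{D\Phi(z):\Phi\in\Gamma\}$ does not depend on $z$. Every class of affine fields is homogeneous. By composing with translations, so is every class containing all constant fields, and every class of *spatial* fields $(X(x),0)$ containing the constant spatial fields. For a homogeneous class, define the *visible subspace*
$$V=\Big\{p\in\mathbb R^n:\ \sup_{A\in\mathcal J}|A^\top p|<\infty\Big\},$$
and let $\Pi$ be the orthogonal projection onto $V$.

**Theorem 5 (Reduction to visible marginals).** *Let $\mathfrak F$ be homogeneous. The fields $\Pi X|_V$, $X\in\mathfrak F$, form a class $\hat{\mathfrak F}$ of affine fields on $V$ with finite distortion $\hat\kappa$, and for all $\mu_0,\mu_1\in\mathcal M$,*
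$$\overline{\mathcal A}_{\mathfrak F}(\mu_0,\mu_1)=\overline{\mathcal A}_{\hat{\mathfrak F}}(\Pi_\#\mu_0,\Pi_\#\mu_1).$$
*Let $\hat G$ be the closure of the group of $\hat{\mathfrak F}$ in the affine group of $V$. Then the minimum*
$$\hat{\mathcal S}=\min_{h\in\hat G}\mathrm{WFR}^2(\Pi_\#\mu_0,h_\#\Pi_\#\mu_1)$$
*is attained, and $\hat\kappa^{-2}\hat{\mathcal S}\le\overline{\mathcal A}_{\mathfrak F}\le\hat{\mathcal S}$ with $\hat\kappa^{-2}$ optimal. In particular, $\overline{\mathcal A}_{\mathfrak F}=\hat{\mathcal S}$ for all measures if and only if $\hat G$ acts isometrically.*

The action thus vanishes exactly when the visible marginals differ by an element of $\hat G$.

For example, take $d_x=2$ and let $\mathfrak F$ be spanned by the spatial translations and the shear $x_2e_1$. The action is the squared WFR distance between the $(x_2,q)$-marginals, minimized over shifts of $x_2$. For $d_x=3$, allow the rigid motions of $(x_1,x_2)$ and all depth warps $f(x_3)e_3$. The action is then the squared $\mathrm{SE}(2)$ quotient distance between the $(x_1,x_2,q)$-marginals.

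**Corollary 6 (Rigid motions are maximal).** *If a class $\mathfrak F$ of spatial fields strictly contains $\mathfrak{se}(d_x)$, then*
$$\overline{\mathcal A}_{\mathfrak F}(\mu_0,\mu_1)=\mathrm{WFR}^2(\mu_0^q,\mu_1^q)\qquad\text{for all }\mu_0,\mu_1\in\mathcal M,$$
*where $\mu^q$ denotes the molecular marginal.*

This holds even if the one extra field is supported in an arbitrarily small ball of positions.

## 5 Discussion and conclusion

Endpoint alignment computes the frame-free action for every rigid frame class and for no other. In the rigid case the result needs no regularity of the tissue or the frame, and it holds path by path. Corollary 6 shows that a model which leaves rigid motion free cannot also leave any other spatial distortion free without losing the geometry of the tissue.

**Limitations.** The results give no algorithm for the nonconvex pose search. The intrinsic action is treated only for rigid groups. For classes that are not homogeneous, or that have $\hat\kappa>1$, our exact static formula uses chains of alignments.

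## A Proofs and supplementary results

### A.1 Known facts and two tools

Put $c(z,z')=\cos(\min\{|z-z'|,\pi/2\})$ and $\|f\|_{1,\rho}^2=\int(|\nabla f|^2+4f^2)\,d\rho$. We use the following results of Liero et al. (2018).

**(W1)** (§7.5, §8.2) WFR is a complete, separable, geodesic metric on $\mathcal M$ that induces narrow convergence.

**(W2)** (§7.6, in the semi-coupling form of Chizat et al., 2018)
$$\mathrm{WFR}^2(\mu,\nu)=|\mu|+|\nu|-2\sup\int c\,d\sqrt{\gamma_0\gamma_1}.$$
Here $\gamma_0,\gamma_1$ are nonnegative measures on $\mathcal Z^2$, the first marginal of $\gamma_0$ is $\mu$, the second marginal of $\gamma_1$ is $\nu$, and $\sqrt{\gamma_0\gamma_1}$ is their geometric mean.

**(W3)** (§8.5) Every finite-energy curve in $(\mathcal M,\mathrm{WFR})$ solves (1) with $\|(v_t,g_t)\|_{\rho_t}\le|\rho'|(t)$ almost everywhere.

**(W4)** (§8.4) Call $\phi\in C_c^\infty([0,1]\times\mathcal Z)$ a *subsolution* if $\partial_t\phi+\frac12|\nabla\phi|^2+2\phi^2\le0$. Then $\frac12\mathrm{WFR}^2(\mu,\nu)$ is the supremum of $\int\phi_1d\nu-\int\phi_0d\mu$ over subsolutions.

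**(W5)** (§7.7) Let $\mathrm{WFR}_\lambda$ be the distance with growth cost $\lambda^2g^2/4$. On probability measures, $\mathrm{WFR}_\lambda\uparrow W_2$ as $\lambda\uparrow\infty$.

We also use these standard consequences of (W2).

- Pushforward by a 1-Lipschitz map between Euclidean spaces does not increase WFR.
- $\mathrm{WFR}^2(\mu,\nu)\le|\mu|+|\nu|$, with equality if one measure is zero or the supports are at least $\pi/2$ apart.
- $\mathrm{WFR}^2(\mu,\mu|_B)\le\mu(B^c)$ for Borel sets $B$.

Pairing atoms, and using Cauchy–Schwarz, give respectively
$$\mathrm{WFR}^2\Big(\sum_im_i\delta_{z_i},\sum_im_i\delta_{z_i'}\Big)\le\sum_im_i|z_i-z_i'|^2,\tag{5}$$
$$\mathrm{WFR}^2(\mu,m\delta_y)=|\mu|+m-2\Big(m\int c(z,y)^2d\mu(z)\Big)^{1/2}.\tag{6}$$

**Lemma A.1 (Chain rule).** *Let $\rho$ be a path. Suppose the functions $\psi_t\in C_c^1$ are supported in one ball, $\psi$ and $\nabla\psi$ are jointly continuous, and $\psi_t=\psi_0+\int_0^t\dot\psi_sds$ with $\dot\psi\in L^1(0,1;C_0(\mathcal Z))$. Then $t\mapsto\int\psi_td\rho_t$ is absolutely continuous with derivative $\dot\rho_t(\psi_t)+\int\dot\psi_td\rho_t$.*

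*Proof.* For jointly $C^1$ functions this is the weak form of (1). In general, extend $\psi$ constantly beyond $[0,1]$ and mollify in time. The functions and their spatial gradients converge uniformly, and the time derivatives converge in $L^1(0,1;C_0)$. The mass is bounded and $v,g$ are locally integrable, so the integrated identity passes to the limit. ∎

The lemma applies to $\psi_t=\phi_t\circ\Phi_t^{-1}$, where $\phi\in C_c^\infty([0,1]\times\mathcal Z)$ and $\Phi_t$ is the flow of a frame $\xi$. In that case
$$\dot\psi_t=(\partial_t\phi_t)\circ\Phi_t^{-1}-\nabla\psi_t\cdot\xi_t.\tag{7}$$

**Lemma A.2 (Pulling back a frame).** *Let $(\rho,u,g,\xi)$ be admissible in (3) with action $E$, and let $\Phi_t$ be the flow of $\xi$. If every $\Phi_t^{-1}$ is $\Lambda$-Lipschitz, with $\Lambda\ge1$, then $\mathrm{WFR}^2(\rho_0,(\Phi_1^{-1})_\#\rho_1)\le\Lambda^2E$.*

*Proof.* By Lemma A.1 and (7), the curve $(\Phi_t^{-1})_\#\rho_t$ solves (1) with velocity $(D(\Phi_t^{-1})u_t)\circ\Phi_t$ and growth $g_t\circ\Phi_t$. Its action is at most $\Lambda^2E$. ∎

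### A.2 The orbit space

**Lemma A.3 (Optimal poses).** *Let $G'$ be a closed subgroup of the affine group with bounded linear parts, and let $\mu,\nu\in\mathcal M$. The function $F(h)=\mathrm{WFR}^2(\mu,h_\#\nu)$ is continuous and attains its minimum on $G'$. The set $\{F\le r\}$ is compact whenever $r<|\mu|+|\nu|$.*

*Proof.* Continuity follows from (W1) and dominated convergence. The linear parts and their inverses are bounded, so a sequence $h_j$ leaves every compact subset of $G'$ exactly when $|h_j(0)|\to\infty$.

For such a sequence and any ball $B$, the supports of $\mu|_B$ and $(h_j)_\#(\nu|_B)$ are eventually at least $\pi/2$ apart. The triangle inequality gives
$$\liminf_jF(h_j)^{1/2}\ge(\mu(B)+\nu(B))^{1/2}-\mu(B^c)^{1/2}-\nu(B^c)^{1/2}.$$
Letting $B$ grow shows that the nonnegative continuous function $|\mu|+|\nu|-F$ vanishes at infinity. Both claims follow. ∎

**Lemma A.4 (Metric structure).** *$\overline{\mathrm{WFR}}$ is a complete, separable, geodesic metric on $\mathcal M/G$.*

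*Proof.* The group acts by isometries, so $\overline{\mathrm{WFR}}$ is a well-defined pseudometric. Attainment makes it a metric. The quotient map is 1-Lipschitz and onto, which gives separability.

A Cauchy sequence has a subsequence with summable consecutive distances. Choose representatives inductively to realize these distances. They converge by (W1), so the orbits converge.

Finally, let $\Delta$ be the distance between two orbits. A geodesic between optimally posed representatives projects to a $\Delta$-Lipschitz curve on $[0,1]$ joining them, which is a geodesic. ∎

### A.3 The lower bound without integrable frames

Fix a norm on $\mathfrak g$. Fix also a countable set $\mathcal D\subset C_c^\infty$ such that each $f\in C_c^1$ is a $C^1$ limit of elements of $\mathcal D$ supported in a common ball. For a path $\rho$ and $\xi\in\mathfrak g$, put
$$Q_t(\xi)=\sup_{f\in C_c^1}\Big\{2\dot\rho_t(f)-2\int\nabla f\cdot\xi\,d\rho_t-\|f\|_{1,\rho_t}^2\Big\}.\tag{8}$$
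By the Riesz representation theorem, $Q_t(\xi)$ is the least $\|(u,g)\|_{\rho_t}^2$ such that $(u+\xi,g)$ represents $\dot\rho_t$. It is infinite if no pair of finite norm does so. Hence $e_\rho(t)^2=\inf_\xi Q_t(\xi)$.

The supremum may be restricted to $\mathcal D$. Thus $Q$ is a countable supremum of functions measurable in $t$ and continuous in $\xi$, and so is a normal integrand. The infimum of a normal integrand is measurable, and $\varepsilon$-minimizers can be selected measurably where it is finite (Rockafellar and Wets, 1998, Chapter 14).

**Proposition A.5.** *For every path and all $s<t$,*
$$\overline{\mathrm{WFR}}^2([\rho_s],[\rho_t])\le(t-s)\int_s^te_\rho(\tau)^2d\tau .$$

*Proof.* By rescaling time, take $[s,t]=[0,1]$. We may assume $E=\int_0^1e_\rho^2<\infty$.

*Step 1: Paths supported in one ball.* Let $(v,g)$ be fields as in (1). Then $b(t)=\int(|v_t|+|g_t|)\,d\rho_t$ is integrable. Fix $\varepsilon>0$ and a measurable $\xi_t\in\mathfrak g$ with $Q_t(\xi_t)\le e_\rho(t)^2+\varepsilon$ almost everywhere. Put $T_j=\{t:|\xi_t|\le j\}$. The field $\mathbf 1_{T_j}(t)\xi_t$ is a frame. Let $\Phi^j_t\in G$ be its flow and $h_j=(\Phi_1^j)^{-1}$.

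For a subsolution $\phi$, set $\psi_t=\phi_t\circ(\Phi^j_t)^{-1}$. Since $\Phi_t^j$ is an isometry,
$$\int(\partial_t\phi_t)\circ(\Phi_t^j)^{-1}d\rho_t\le-\tfrac12\|\psi_t\|_{1,\rho_t}^2 .$$
By Lemma A.1, (7) and (8), the derivative of $\int\psi_td\rho_t$ is at most $\frac12Q_t(\xi_t)$ on $T_j$. Off $T_j$ it is at most $\dot\rho_t(\psi_t)\le\|\phi\|_*b(t)$, where $\|\phi\|_*=\max\{\sup|\phi|,\sup|\nabla\phi|\}$. Therefore
$$\int\phi_1\,d(h_j)_\#\rho_1-\int\phi_0\,d\rho_0\le\tfrac12(E+\varepsilon)+\|\phi\|_*\int_{T_j^c}b\,dt,\tag{9}$$
and the last integral tends to zero.

If a subsequence of $h_j$ converges to $h\in G$, pass to the limit in (9) with $\phi$ fixed. Then (W4) gives $\mathrm{WFR}^2(\rho_0,h_\#\rho_1)\le E+\varepsilon$.

Otherwise $|h_j(0)|\to\infty$. Given subsolutions $\phi$ and $\phi'$, the functions $\phi$ and $\phi'\circ h_j^{-1}$ have disjoint supports for large $j$. Their sum is then a subsolution with $\|\cdot\|_*$ bounded independently of $j$. Insert it in (9). The two cross terms vanish for large $j$, so
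$$\int\phi_1'\,d\rho_1-\int\phi_0\,d\rho_0\le\tfrac12(E+\varepsilon).$$
Applying (W4) to the pairs $(0,\rho_1)$ and $(\rho_0,0)$ gives $|\rho_0|+|\rho_1|\le E+\varepsilon$.

In both cases $\overline{\mathrm{WFR}}^2([\rho_0],[\rho_1])\le E+\varepsilon$. Let $\varepsilon\downarrow0$.

*Step 2: Paths that never vanish.* A fixed cutoff would charge for mass that the frame carries across its boundary. We therefore build the cutoff from the measure itself.

Let $m=\min_t|\rho_t|>0$. The family $(\rho_t)$ is narrowly compact, hence tight. Choose $r$ with $\rho_t(|z|>r)\le m/4$ for all $t$. Take a smooth radial $k:\mathcal Z\to[0,1]$ equal to $1$ for $|z|\le1$ and to $0$ for $|z|\ge2$. Take a smooth $\eta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,m/4]$ and to $1$ on $[m/2,\infty)$. For $R\ge r+1$ put
$$k_R=k(\cdot/R),\qquad w_t=k_R*\rho_t,\qquad\chi_t=\eta(w_t),\qquad\rho_t^R=\chi_t^2\rho_t .$$
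For $|z|>2R+r$ we have $w_t\le m/4$, so $\chi_t=0$. For $|z|\le R-r$ we have $w_t\ge3m/4$, so $\chi_t=1$ and $\eta'(w_t)=0$.

The derivative $\dot w_t(z)=\dot\rho_t(k_R(z-\cdot))$ is continuous in $z$. On each ball it is bounded by an integrable function of $t$. With $\dot\chi_t=\eta'(w_t)\dot w_t$, Lemma A.1 gives
$$\frac d{dt}\int f\,d\rho_t^R=\dot\rho_t(f\chi_t^2)+2\int f\chi_t\dot\chi_t\,d\rho_t .$$
Consequently, if $(v,g)$ is any pair representing $\dot\rho_t$, then $\dot\rho^R_t$ is represented by
$$(v,\ g+2\theta/\chi_t),\qquad\theta=\dot\chi_t+v\cdot\nabla\chi_t .$$
Applied to the fields in (1), this shows that $\rho^R$ is a path.

Now fix $t$ and apply it to a representation $(u+\xi,g)$ with $\xi\in\mathfrak g$ and $\|(u,g)\|_{\rho_t}<\infty$. The vector $\nabla k_R(z-y)$ is parallel to $z-y$, whereas $\xi(z)-\xi(y)$ is orthogonal to $z-y$. The rigid field therefore cancels:
$$\theta(z)=\eta'(w_t(z))\int\big[\nabla k_R(z-y)\cdot(u(z)-u(y))+k_R(z-y)g(y)\big]\,d\rho_t(y).$$
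The mass is bounded and $|\nabla k_R|\le C/R$. With $C$ independent of $t,R,u,g,\xi$, we obtain
$$|\theta(z)|\le CR^{-1}|u(z)|+C\,\mathbf 1_{\{|z|>R-r\}}\|(u,g)\|_{\rho_t}.$$
Hence $\|\theta\|_{L^2(\rho_t)}\le\varepsilon_R\|(u,g)\|_{\rho_t}$, where
$$\varepsilon_R=CR^{-1}+C\sup_t\rho_t(|z|>R-r)^{1/2}\longrightarrow0 .$$
Minkowski's inequality gives $\|(u,g+2\theta/\chi_t)\|_{\rho_t^R}\le(1+\varepsilon_R)\|(u,g)\|_{\rho_t}$, so $e_{\rho^R}\le(1+\varepsilon_R)e_\rho$. Apply Step 1 to $\rho^R$ and let $R\to\infty$. The endpoints converge narrowly, which proves the bound.

*Step 3: Paths that vanish.* Let $\tau_0\le\tau_1$ be the first and last times with $\rho_t=0$. Apply Step 2 on compact subintervals of $[0,\tau_0)$ and $(\tau_1,1]$. Continuity and the triangle inequality through $[0]$ give
$$\overline{\mathrm{WFR}}([\rho_0],[\rho_1])\le\Big(\tau_0\int_0^{\tau_0}e_\rho^2\Big)^{1/2}+\Big((1-\tau_1)\int_{\tau_1}^1e_\rho^2\Big)^{1/2}\le E^{1/2}.\qquad∎$$

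### A.4 Proof of Theorem 2

*The metric speed is at most $e_\rho$.* Suppose $e_\rho\in L^2$. By Proposition A.5 and Cauchy–Schwarz, the increments of $\sigma$ over disjoint intervals of total length $a$ sum to at most $a^{1/2}\|e_\rho\|_{L^2}$. Thus $\sigma$ is absolutely continuous. At Lebesgue points of $e_\rho^2$, the same proposition gives $|\sigma'|\le e_\rho$.

*The metric speed is at least $e_\rho$.* Suppose $\sigma$ has finite energy. For almost every $t$, the metric speed $\ell=|\sigma'|(t)$ exists and
$$s^{-1}\int f\,d(\rho_{t+s}-\rho_t)\to\dot\rho_t(f)\qquad\text{for all }f\in\mathcal D.$$
Fix such a $t$. If $\rho_t=0$, then $e_\rho(t)=0$. Otherwise choose $h_s\in G$ with
$$\mathrm{WFR}((h_s)_\#\rho_t,\rho_{t+s})=\ell s+o(s)\qquad(s\downarrow0).$$

Let $H$ be the stabilizer of $\rho_t$, a closed subgroup of $G$. Write $\mathfrak g=\mathfrak h\oplus\mathfrak m$, where $\mathfrak h$ is its Lie algebra. Since $(h_s)_\#\rho_t\to\rho_t\neq0$, Lemma A.3 gives a sequence $s\downarrow0$ along which $h_s\to h\in H$. Replacing $h_s$ by $h_sh^{-1}$ does not change $(h_s)_\#\rho_t$. The map $(\zeta,h')\mapsto e^\zeta h'$ from $\mathfrak m\times H$ to $G$ is a local diffeomorphism at $(0,\mathrm{id})$. We may therefore assume $h_s=e^{\zeta_s}$ with $\zeta_s\in\mathfrak m$ and $\zeta_s\to0$.

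The geodesics from $(h_s)_\#\rho_t$ to $\rho_{t+s}$ converge uniformly to $\rho_t$. Applying (W3) and Cauchy–Schwarz along them gives, for $f\in\mathcal D$,
$$\Big|\int f\,d(\rho_{t+s}-(h_s)_\#\rho_t)\Big|\le\ell s\|f\|_{1,\rho_t}+o(s).$$
Because $f$ is smooth with compact support, $f\circ e^{\zeta_s}=f+\nabla f\cdot\zeta_s+O(|\zeta_s|^2)$ uniformly. Hence
$$\Big|\int f\,d(\rho_{t+s}-\rho_t)-\int\nabla f\cdot\zeta_s\,d\rho_t\Big|\le\ell s\|f\|_{1,\rho_t}+o(s)+O(|\zeta_s|^2).\tag{10}$$

Suppose $\zeta\in\mathfrak g$ satisfies $\int\nabla f\cdot\zeta\,d\rho_t=0$ for all $f\in\mathcal D$, and hence for all $f\in C_c^1$. Then
$$\frac d{dr}\int f\circ e^{r\zeta}d\rho_t=\int\nabla(f\circ e^{r\zeta})\cdot\zeta\,d\rho_t=0,$$
so $\zeta\in\mathfrak h$. As $\mathfrak m$ is finite-dimensional, finitely many $f_i\in\mathcal D$ therefore satisfy $|\zeta|\le C\sum_i|\int\nabla f_i\cdot\zeta\,d\rho_t|$ on $\mathfrak m$.

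By (10), $|\zeta_s|\le O(s)+O(|\zeta_s|^2)$, so $\zeta_s=O(s)$. Along a subsequence, $\zeta_s/s\to\xi\in\mathfrak g$. Dividing (10) by $s$ gives
$$\Big|\dot\rho_t(f)-\int\nabla f\cdot\xi\,d\rho_t\Big|\le\ell\|f\|_{1,\rho_t}\qquad(f\in\mathcal D).$$
Thus $Q_t(\xi)\le\ell^2$ and $e_\rho(t)\le\ell$. The two inequalities prove (a).

*Local lifts.* Let $\sigma$ be as in (b). Write $L(I)=\int_I|\sigma'|$, and let $m(t)=\overline{\mathrm{WFR}}^2(\sigma_t,[0])$ be the mass, a continuous function. Suppose $I$ is a compact interval with $L(I)^2<\min_Im$. Fix $t_0\in I$ and $\nu\in\sigma_{t_0}$.

Take increasing finite subsets of $I$ that contain $t_0$ and have dense union. On each, start from $\nu$ and use optimal poses between neighbouring times. This gives representatives $\rho_t\in\sigma_t$ with
$$\mathrm{WFR}(\rho_s,\rho_t)\le L([s,t])\qquad(s<t).\tag{11}$$
At a fixed time $t$ they all lie in $\{\nu'\in\sigma_t:\mathrm{WFR}(\nu,\nu')\le L(I)\}$, which is compact by Lemma A.3. A diagonal subsequence gives (11) on a dense set. Completeness extends the curve to $I$, and $[\rho_t]=\sigma_t$ persists by continuity.

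*Global lifts.* Each component of $\{m>0\}$ is a locally finite union of adjacent intervals of this kind. Lift them successively from one division point, starting with $\rho_0=\mu$ if the component contains $0$. Put $\rho_t=0$ where $m(t)=0$.

Then (11) holds within each component. For any other pair $s<t$, there is $\tau\in[s,t]$ with $m(\tau)=0$, and
$$\mathrm{WFR}(\rho_s,\rho_t)\le m(s)^{1/2}+m(t)^{1/2}\le L([s,\tau])+L([\tau,t]).$$
So (11) holds on $[0,1]$.

*Horizontality.* Take the fields given by (W3). By (a), for almost every $t$,
$$\|(v_t,g_t)\|_{\rho_t}\le|\sigma'|(t)=e_\rho(t)\le\|(v_t-\xi,g_t)\|_{\rho_t}\qquad\text{for all }\xi\in\mathfrak g.$$
Taking $\xi=0$ gives equality of the speeds. Minimality of $\xi=0$ gives orthogonality. ∎

### A.5 Proof of Theorem 1

Attainment and the metric properties are Lemmas A.3 and A.4. Let $\Delta=\overline{\mathrm{WFR}}([\mu_0],[\mu_1])$ and let $h$ be an optimal pose.

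*The identity.* Proposition A.5 gives $\Delta^2\le\mathcal I_G\le\overline{\mathcal A}_{\mathfrak g}$. Conversely, take a geodesic from $\mu_0$ to $h_\#\mu_1$ with the fields of (W3). Push it forward by a smooth curve in $G$ from the identity to $h^{-1}$, and use the generator of that curve as the frame. The result is admissible in (3) and has action at most $\Delta^2$. It therefore minimizes both problems.

*The minimizers.* A minimizer $\rho$ of either problem has $\int e_\rho^2=\Delta^2$. By Theorem 2(a), the curve $\sigma=[\rho]$ satisfies $\int|\sigma'|^2=\Delta^2\le(\int|\sigma'|)^2$, so its speed is constantly $\Delta$. Its lift $\tilde\rho$ from $\mu_0$ is $\Delta$-Lipschitz by (11) and ends in $[\mu_1]$. Hence $\tilde\rho$ is a geodesic to an optimally posed copy of $\mu_1$, and $[\tilde\rho_t]=[\rho_t]$. ∎

### A.6 Proof of Corollary 3

The inequality "$\le$" is unconditional in Toukam et al. (2026, Proposition 1 and Theorems 1–2). For the converse, take an admissible curve with $E=\int(e^0_\rho)^2<\infty$.

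Rescaling space shows that Proposition A.5 holds for $\mathrm{WFR}_\lambda$, whose intrinsic speed is at most $e_\rho^0$. Lemma A.3 also holds for it, with threshold $2\lambda^2$. The sets
$$K_\lambda=\{h\in\mathrm{SE}(n):\mathrm{WFR}_\lambda^2(\mu_0,h_\#\mu_1)\le E\}$$
are therefore nonempty, decreasing in $\lambda$, and compact once $2\lambda^2>E$. They have a common point $h$. By (W5), $W_2^2(\mu_0,h_\#\mu_1)\le E$. ∎

### A.7 Proof of Theorem 4

Write $d_{\mathfrak F}=\overline{\mathcal A}_{\mathfrak F}^{1/2}$. Time reversal gives symmetry. Two admissible tuples with actions $E_1,E_2$, run on $[0,\tau]$ and $[\tau,1]$, have total action $E_1/\tau+E_2/(1-\tau)$. Optimizing $\tau$ gives the triangle inequality. The zero frame gives $d_{\mathfrak F}\le\mathrm{WFR}$. Transport along a frame with $u=0$ and $g=0$ gives
$$d_{\mathfrak F}(\mu,\Phi_\#\mu)=0\qquad(\Phi\in\Gamma).\tag{12}$$
Hence $d_{\mathfrak F}^2\le\mathcal S_\Gamma$, and the upper bounds in (a) and (b) follow.

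*Lower bounds.* Take an admissible tuple with action $E$. If $\kappa<\infty$, Lemma A.2 gives $\mathcal S_\Gamma\le\kappa^2E$, as required in (b).

For (a), divide $[0,1]$ at times $t_i$ so that $\int\sup_z\|D\xi_t(z)\|\,dt\le\varepsilon$ on each piece. Let $E_i$ be the action on the $i$th piece. By Grönwall's inequality, the flow started at $t_{i-1}$ has an $e^\varepsilon$-Lipschitz inverse throughout that piece. Lemma A.2, rescaled in time, gives
$$\sum_i\mathcal S_\Gamma(\rho_{t_{i-1}},\rho_{t_i})^{1/2}\le e^\varepsilon\sum_i\big((t_i-t_{i-1})E_i\big)^{1/2}\le e^\varepsilon E^{1/2}.$$
Let $\varepsilon\downarrow0$.

*Sharpness.* Suppose $\overline{\mathcal A}_{\mathfrak F}\ge\beta\,\mathcal S_\Gamma$ on measures with at most two atoms, with $\beta>0$. For $|z-z'|<\pi/2$ and $M>0$, put
$$\mu^M=M\delta_z+\delta_{z'},\qquad\nu^M=(M+1)\delta_z .$$
By (6),
$$\mathcal S_\Gamma(\mu^M,\nu^M)=2(M+1)-2\sqrt{(M+1)U_M},\qquad U_M=\sup_{y\in\Gamma z}\big[Mc(z,y)^2+c(z',y)^2\big].$$
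Any $y$ that does at least as well as $y=z$ satisfies $M(1-c(z,y)^2)\le1$, so it approaches $z$ as $M\to\infty$. Hence $U_M=M+c(z,z')^2+o(1)$, and
$$\mathcal S_\Gamma(\mu^M,\nu^M)\to\sin^2|z-z'|.$$
On the other hand, (12) and (5) give, for every $\Phi\in\Gamma$,
$$\overline{\mathcal A}_{\mathfrak F}(\mu^M,\nu^M)\le\mathrm{WFR}^2(\Phi_\#\mu^M,\Phi_\#\nu^M)\le|\Phi(z)-\Phi(z')|^2 .$$
Thus $\beta\sin^2|z-z'|\le|\Phi(z)-\Phi(z')|^2$. Letting $z'\to z$ yields $\|D\Phi(z)^{-1}\|\le\beta^{-1/2}$ for all $z$ and $\Phi$. Since $\Gamma$ is closed under inversion, $\kappa\le\beta^{-1/2}$. This proves (b).

*The case of equality.* By (b), the identity in (c) holds exactly when $\kappa=1$. Since $\Gamma$ is a group, this means that it consists of isometries. Frames of rigid fields generate isometries. Conversely, suppose the flow $\Phi_t$ of $X$ is isometric. Then $X=\lim_{t\to0}(\Phi_t-\mathrm{id})/t$ is affine. Differentiating $|\Phi_t(z)-\Phi_t(z')|^2$ shows that its linear part is skew. ∎

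### A.8 Proof of Theorem 5

*The reduced group.* By homogeneity and the chain rule, $\mathcal J$ is closed under products and inverses. Thus $V$ is a linear subspace invariant under $A^\top$ for each $A\in\mathcal J$, and $V^\perp$ is invariant under $\mathcal J$. The derivative of $\Pi\circ\Phi$ therefore vanishes on $V^\perp$, so
$$\Pi\circ\Phi=\hat\Phi\circ\Pi,\qquad\hat\Phi=\Pi\Phi|_V .\tag{13}$$
The map $\Phi\mapsto\hat\Phi$ is a homomorphism onto a group $\hat\Gamma$ of diffeomorphisms of $V$. Their Jacobians lie in the matrix group $\hat{\mathcal J}=\{\Pi A|_V:A\in\mathcal J\}$.

The adjoints $A^\top|_V$ are uniformly bounded on each vector of a basis of $V$, so $\hat{\mathcal J}$ is bounded. Its closure is a compact group, and averaging over Haar measure gives an invariant inner product. Each $\hat\Phi$ and its inverse are 1-Lipschitz for this inner product. Hence $\hat\Phi$ is an isometry for it, and so is affine.

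Differentiating (13) along the flow of $X\in\mathfrak F$ gives $\Pi X=\hat X\circ\Pi$, where $\hat X=\Pi X|_V$ is affine. So $\Pi$ carries the flow of each frame of $\mathfrak F$ to the flow of the corresponding frame of $\hat{\mathfrak F}$. The group of $\hat{\mathfrak F}$ is therefore $\hat\Gamma$, and $\hat\kappa<\infty$.

*Motion along $V^\perp$ is free.* We claim that
$$d_{\mathfrak F}(\mu,\Pi_\#\mu)=0\qquad(\mu\in\mathcal M).\tag{14}$$
First let $\mu=\sum_{i=1}^Nm_i\delta_{y_i}$, and define
$$F(z_1,\dots,z_N)=d_{\mathfrak F}\Big(\mu,\sum_im_i\delta_{z_i}\Big).$$
This function is Lipschitz by (5). By (12), it is invariant under the diagonal action of $\Gamma$.

Suppose $F$ is differentiable at $\mathbf z$. By invariance it is differentiable at $\Phi\mathbf z$ for every $\Phi\in\Gamma$, with
$$\nabla_iF(\Phi\mathbf z)=D\Phi(z_i)^{-\top}\nabla_iF(\mathbf z).$$
The left side is bounded by the Lipschitz constant of $F$. As $\Phi$ varies, $D\Phi(z_i)^{-1}$ runs through all of $\mathcal J$. Hence $\nabla_iF(\mathbf z)\in V$ for each $i$.

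By Rademacher's theorem this holds almost everywhere, so the weak derivatives of $F$ along $(V^\perp)^N$ vanish. The continuous function $F$ is therefore constant in those directions, and
$$F(\Pi y_1,\dots,\Pi y_N)=F(y_1,\dots,y_N)=0 .$$
Finitely supported measures are narrowly dense, $\Pi_\#$ is continuous, and $d_{\mathfrak F}\le\mathrm{WFR}$. This proves (14) for all $\mu$.

*The reduction.* The projection $\Pi$ is 1-Lipschitz, so (13) gives $\mathcal S_{\hat\Gamma}(\Pi_\#\nu,\Pi_\#\nu')\le\mathcal S_\Gamma(\nu,\nu')$. Projecting chains in Theorem 4(a) yields
$$d_{\hat{\mathfrak F}}(\Pi_\#\mu_0,\Pi_\#\mu_1)\le d_{\mathfrak F}(\mu_0,\mu_1).$$
Conversely, let $\nu,\nu'$ be measures on $V$. Their WFR distance is the same in $V$ as in $\mathcal Z$, because the inclusion and $\Pi$ are both 1-Lipschitz. Since $\hat\Phi_\#\nu'=\Pi_\#\Phi_\#\nu'$, equations (12) and (14) give
$$d_{\mathfrak F}(\nu,\nu')=d_{\mathfrak F}(\nu,\hat\Phi_\#\nu')\le\mathrm{WFR}(\nu,\hat\Phi_\#\nu').$$
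Take the infimum over $\Phi$ and sum along chains in $V$. Theorem 4(a) and (14) give the opposite inequality.

*The endpoint bounds.* By Lemma A.3, the minimum $\hat{\mathcal S}$ is attained, and by continuity it equals $\mathcal S_{\hat\Gamma}(\Pi_\#\mu_0,\Pi_\#\mu_1)$. Every measure on $V$ is its own projection. The remaining claims therefore follow from Theorem 4(b) applied to $\hat{\mathfrak F}$. If $V=\{0\}$, then $\hat\kappa=1$ and both quantities equal $(|\mu_0|^{1/2}-|\mu_1|^{1/2})^2$. ∎

### A.9 Proof of Corollary 6

The class is spatial and contains the spatial translations, so it is homogeneous. Its Jacobians have the form $A\oplus I$, where $A$ ranges over a group $\mathcal J_x\supset\mathrm{SO}(d_x)$. Thus $V=V_x\times\mathbb R^{d_q}$, and $V_x$ is invariant under $\mathrm{SO}(d_x)$. Hence $V_x$ is either $\{0\}$ or $\mathbb R^{d_x}$.

In the second case $\mathcal J_x$ is bounded and preserves an inner product. That inner product is rotation invariant, so it is a multiple of the standard one. Then $\kappa=1$, and Theorem 4 shows that all fields of $\mathfrak F$ are rigid. A rigid spatial field lies in $\mathfrak{se}(d_x)$, which contradicts the hypothesis.

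Therefore $V=\{0\}\times\mathbb R^{d_q}$. The group acts trivially on this subspace, so $\hat\kappa=1$, and Theorem 5 gives the stated formula. ∎
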